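\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathcal B}
\newcommand{\II}{\mathrm I}
\newcommand{\ind}{\mathbf 1}

\newtheorem{assumption}{\sc Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{\sc Remark}

\title{\bf A short proof of the Gaussian approximation for quantiles
estimated by smoothed stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the Gaussian approximation theorem of Chen,
Keilbar and Wu for quantile estimates computed by smoothed, averaged stochastic
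gradient descent (SGD). The main obstacle is that the drift of the recursion is
bounded, so that large errors do not contract at a linear rate. We observe that
the hyperbolic sine of the error does. One scalar recursion then bounds the
moments of the iterates with sub-Gaussian growth in their order. A Bahadur
representation with independent summands follows directly, and the
high-dimensional central limit theorem finishes the proof. The assumptions are
unchanged, and the error bound is at least as strong as the original one for
every learning rate exponent $\beta\in(1/2,1)$. For $\beta=5/7$ it tends to
zero whenever the dimension satisfies $\log p=o(n^{1/7})$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

When observations arrive in a stream and cannot be kept, a quantile can still be
estimated by the stochastic gradient descent (SGD) recursion of
\citet{robbins1951}. Averaging the iterates recovers the asymptotic variance of
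the sample quantile \citep{ruppert1988,polyak1992}. \citet{ckw2025} introduced a
smoothed form of this recursion whose quantile curves never cross. Their main
result, Theorem~4.2, concerns the largest standardized error over $p$ series and
an interval of quantile levels. It approximates the law of this error by that of
a maximum of Brownian bridges, at an explicit rate that permits $\log p$ to be a
power of the sample size $n$.

The difficulty lies in controlling the individual iterates. The mean update is
proportional to the error near the true quantile, but it levels off farther
away. A union bound over exponentially many coordinates is sensitive to rare
visits to this outer region. \citet{ckw2025} deal with them in stages. They
bound a moment generating function, building on \citet{ckw2023}, and they bound
excursions by a last-exit decomposition. They then iterate a self-improving tail
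inequality about $\log\log n$ times. The resulting tail bound has several
regimes, and it is carried over to the averages by weighted union bounds. A
further lemma replaces the martingale in their Bahadur representation by a sum
of independent variables.

We show that a change of variable makes these stages unnecessary. At error $x$
the mean update is comparable to $-\tanh x$, and
\begin{equation}\label{eq:idea}
 (\sinh x)'\,\tanh x=\sinh x .
\end{equation}
Hence the hyperbolic sine of the error has a linearly contracting drift on the
whole real line. Its $L^q$ norm satisfies the recursion familiar from strongly
convex problems, which gives the bound $C(qk^{-\beta})^{1/2}$ at step $k$. This
is the only probabilistic estimate on the iterates that we need. Being a bound
on a norm, it passes to sums by the triangle inequality. One exponential
supermartingale then compares the average with the independent scores, and it
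handles the nonlinearity of the drift, the smoothing bias and the martingale
remainder together.

The closest predecessor of our moment bound is due to \citet{gadat2023}. To
compensate for a weak drift they use Lyapunov functions that multiply a power of
the objective by an exponential factor, and they obtain the correct rate for
each fixed moment. \citet{costa2021} use this approach for quantiles and
superquantiles, and \citet{zhang2025} construct a piecewise Lyapunov function
for sub-quadratic objectives. The function $|\sinh x|^q$ is a variant of their
idea. Its advantage is that it is the $q$th power of one fixed function, so that
the dependence on $q$ can be read off from an inequality of \citet{rio2009}.
Applying an inequality of this kind at each step of a recursion is also a known
device; see \citet{huang2022} and \citet{durmus2021}. The summation by parts
below is the classical argument for averaged stochastic approximation. The final
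passage to the Gaussian maximum follows \citet{ckw2025} and rests, as it does
there, on \citet{cck2017}. Apart from the original proof, we know of no other
proof of the theorem.

Our contribution is thus a simpler proof of the full theorem, with a slightly
better bound as a by-product. Beyond textbook facts, we quote only the central
limit theorem for maxima of sums of independent vectors and the Gaussian
anti-concentration inequality. Both are stated in Lemma~\ref{lem:cck}. Every
statement about the recursion is proved here.

Section~\ref{sec:smoothed} recalls the algorithm, Section~\ref{sec:moment}
states the moment bound, and Section~\ref{sec:bahadur} states the Bahadur
representation and the Gaussian approximation. Section~\ref{sec:conclusion}
concludes. The proofs are in the Supplementary Material that follows the
references.

\emph{Notation:} We write $\|V\|_q=(\EE|V|^q)^{1/q}$ for a random variable $V$
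and $|f|_\infty=\sup_x|f(x)|$ for a function $f$. All constants are positive and
depend only on the quantities $a,\beta,c_\gamma,c_y,c_f,c_L,M,\tau_0,\tau_1$
introduced below. In particular, they do not depend on $n,p,i,\tau$, the step
$k$ or the moment order $q$. The constants $c$ and $C$ may change from line to
line, and $O(x)$ denotes a quantity whose absolute value is at most $Cx$.

\section{The Smoothed SGD Recursion}\label{sec:smoothed}

The data are i.i.d.\ vectors $(X_{1,k},\ldots,X_{p,k})^\top$, $k\ge1$, with
arbitrary dependence between coordinates. Coordinate $i$ has distribution
function $F_i$ and quantile function $Q_i$. Fix $a\ge1$, $c_\gamma>0$ and
$1/2<\beta<1$, and put
\[
 \gamma_k=c_\gamma k^{-\beta},\qquad
 g(x)=\min\big\{1,\max\{0,(x+1)/2\}\big\}.
\]
From deterministic starting values $Y_{i,1}(\tau)=y_i$ with $|y_i|\le c_y$, the
algorithm of \citet{ckw2025} computes
\begin{equation}\label{eq:sgd}
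 Y_{i,k+1}(\tau)=Y_{i,k}(\tau)+\gamma_kZ_{i,k+1}(\tau),\qquad
 Z_{i,k+1}(\tau)=\tau-g\Big(\frac{Y_{i,k}(\tau)-X_{i,k+1}}{a\gamma_k}\Big),
\end{equation}
and it estimates $Q_i(\tau)$ by
$\bar Y_{i,n}(\tau)=n^{-1}\sum_{k=1}^nY_{i,k}(\tau)$. The accumulated learning
rate $\Gamma_k=\sum_{j=1}^{k-1}\gamma_j$ satisfies
\begin{equation}\label{eq:Gamma}
 (k-1)\gamma_k\le\Gamma_k\le c_\gamma(k-1)^{1-\beta}/(1-\beta).
\end{equation}
We use two deterministic bounds, both of which also occur in \citet{ckw2025}.

\begin{lemma}[Pathwise bounds]\label{lem:path}
For all $i,k$ and all $\tau,\tau'\in(0,1)$,
\[
 |Y_{i,k}(\tau)-y_i|\le\Gamma_k
 \qquad\text{and}\qquad
 |Y_{i,k}(\tau)-Y_{i,k}(\tau')|\le\Gamma_k|\tau-\tau'|.
\]
\end{lemma}

\section{Non-asymptotic Moment Bounds for Smoothed SGD}\label{sec:moment}

In this section we bound the error of a single iterate. Fix
$0<\tau_0<\tau_1<1$. We work under the same condition as \citet{ckw2025}.

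\begin{assumption}\label{asmp}
Each $F_i$ has a differentiable density $f_i$. There are constants
$c_f,c_L,M>0$ such that, for all $1\le i\le p$ and $\tau\in[\tau_0,\tau_1]$,
\[
 |f_i|_\infty+|f_i'|_\infty\le c_f,\qquad
 f_i(Q_i(\tau))\ge c_L,\qquad |Q_i(\tau)|\le M.
\]
\end{assumption}

\begin{theorem}\label{thm:moment}
Under Assumption~\ref{asmp}, there are constants $A\ge1$ and $C_0$ such that
\begin{equation}\label{eq:moment}
 \|Y_{i,k}(\tau)-Q_i(\tau)\|_q
 \le\big\|\sinh\{Y_{i,k}(\tau)-Q_i(\tau)\}\big\|_q
 \le C_0(qk^{-\beta})^{1/2}
\end{equation}
whenever $1\le i\le p$, $\tau\in[\tau_0,\tau_1]$ and $2\le q\le k^\beta/A$.
\end{theorem}

The next corollary is not needed for the Gaussian approximation. We record it
to show that the shorter argument loses nothing in the tails.

\begin{corollary}\label{cor:tail}
Under Assumption~\ref{asmp}, for all $i,k$, all $\tau\in[\tau_0,\tau_1]$ and all
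$x>0$,
\[
 \PP\big(|Y_{i,k}(\tau)-Q_i(\tau)|>x\big)
 \le C\exp\big(-ck^\beta\min\{x,x^2\}\big).
\]
\end{corollary}

For comparison, the exponent in Theorem~3.2 of \citet{ckw2025} is of order
$k^{\min\{2(1-\beta),\beta\}}$ at a fixed $x$, and of order
$k^{\beta(1-\beta)}x$ for very large $x$. Corollary~\ref{cor:tail} replaces
these by $k^\beta$ and $k^\beta x$. For the unsmoothed recursion and fixed $q$,
the rate $k^{-\beta/2}$ in $L^q$ is known from \citet{gadat2023}. The point of
\eqref{eq:moment} is the factor $q^{1/2}$, since we shall take $q$ of order
$\log(np)$.

\section{Bahadur Representation and Gaussian Approximation}\label{sec:bahadur}

We turn to the averaged estimate. \citet{bahadur1966} linearized the sample
quantile in terms of the scores
\[
 \psi_{i,k}(\tau)=\tau-\ind_{\{X_{i,k}\le Q_i(\tau)\}},
\]
which are centered and i.i.d.\ over $k$. The next theorem linearizes
$\bar Y_{i,n}(\tau)$ in terms of the same scores. Write
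$\bar\psi_{i,n}(\tau)=n^{-1}\sum_{k=1}^n\psi_{i,k+1}(\tau)$ and
\[
 \ell_{i,n}(\tau)=n^{1/2}f_i(Q_i(\tau))\{\bar Y_{i,n}(\tau)-Q_i(\tau)\}.
\]

\begin{theorem}[Bahadur representation]\label{thm:bahadur}
Under Assumption~\ref{asmp}, let $1\le i\le p$, $\tau\in[\tau_0,\tau_1]$ and
$2\le q\le n^{\beta/2}$. With probability at least $1-3e^{-q}$,
\[
 \big|\ell_{i,n}(\tau)-n^{1/2}\bar\psi_{i,n}(\tau)\big|
 \le C\big(qn^{1/2-\beta}+q^{1/2}n^{-(1-\beta)/2}\big).
\]
\end{theorem}

A related representation was recently obtained by
\citet[Proposition~14]{li2026} for serially dependent data. There the iterates
are projected onto a compact interval, and the remainder is bounded in a moment
of fixed order.

To state the main result, let $(\BB_i(t))_{i,t}$ be the centered Gaussian
process with continuous paths and
\[
 \mathrm{Cov}\{\BB_i(t),\BB_j(t')\}
 =\PP\{X_{i,1}\le Q_i(t),\,X_{j,1}\le Q_j(t')\}-tt'.
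\]
Each $\BB_i$ is a standard Brownian bridge. Set $L_n=\log(np)$ and
\[
 T=\max_{1\le i\le p}\sup_{\tau_0\le\tau\le\tau_1}|\ell_{i,n}(\tau)|,
 \qquad
 G=\max_{1\le i\le p}\sup_{\tau_0\le\tau\le\tau_1}|\BB_i(\tau)|.
\]

\begin{theorem}[Gaussian approximation]\label{thm:main}
Under Assumption~\ref{asmp}, for all $n\ge2$ and $p\ge1$,
\begin{equation}\label{eq:main}
 \sup_{u\in\RR}|\PP(T\le u)-\PP(G\le u)|\le C\rho_n,
 \qquad
 \rho_n=L_n^{3/2}n^{1/2-\beta}+L_nn^{-(1-\beta)/2}.
\end{equation}
\end{theorem}

\begin{remark}[The original bound]
Theorem~4.2 of \citet{ckw2025} bounds the same distance by a constant times
\[
 L_n^{7/6}n^{-1/6}+L_n^{3/2}n^{-r}+L_n^{s+1/2}n^{-1/2},
\]
where $r=\min\{(1-\beta)/2,\beta-1/2\}$, $s=\{2\alpha+1-2\beta(1-\beta)\}/\alpha$
and $\alpha=\min\{2(1-\beta),\beta\}$. Since $L_n\ge\log2$, we have
$\rho_n\le3L_n^{3/2}n^{-r}$. Theorem~\ref{thm:main} therefore implies their
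theorem for every $\beta\in(1/2,1)$ and every $p$.
\end{remark}

\begin{remark}[Growth of the dimension]
We have $\rho_n\to0$ if $\log p=o(n^v)$ with
$v=\min\{(2\beta-1)/3,(1-\beta)/2\}$. The best exponent is $v=1/7$, at
$\beta=5/7$, whereas the original statement allows exponents up to $1/9$. This
gain comes mostly from keeping the two terms of $\rho_n$ apart. Both of them
appear, along with others, at the end of the original proof.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

After the substitution $x\mapsto\sinh x$, the quantile recursion can be analyzed
like a strongly convex problem with linearly growing noise. One moment bound
then takes the place of the sequence of tail bounds in the original argument,
and the Gaussian approximation follows under the same assumptions. We have not
revisited the bootstrap or the conditional quantile results of \citet{ckw2025}.

\newpage
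\appendix
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proofs for Results in Sections~\ref{sec:smoothed} and \ref{sec:moment}}

\subsection{Proof of Lemma~\ref{lem:path}}

\begin{proof}
The first bound holds because $|Z_{i,k+1}(\tau)|\le1$. For fixed $x$, the map
$y\mapsto y-\gamma_kg\{(y-x)/(a\gamma_k)\}$ is continuous and piecewise linear
with slopes $1$ and $1-1/(2a)$, so it is $1$-Lipschitz. Step $k$ of
\eqref{eq:sgd} therefore increases $|Y_{i,k}(\tau)-Y_{i,k}(\tau')|$ by at most
$\gamma_k|\tau-\tau'|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moment}}\label{app:moment}

Fix $i$ and $\tau\in[\tau_0,\tau_1]$ and drop them from the notation. Let
$\EE_k$ be the conditional expectation given the first $k$ observations, and put
\[
 U_k=Y_k-Q,\qquad h(x)=F(Q+x)-\tau .
\]
We begin with three elementary facts. First, by \eqref{eq:sgd} and
Lemma~\ref{lem:path},
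\begin{equation}\label{eq:U}
 U_{k+1}=U_k+\gamma_kZ_{k+1},\qquad |Z_{k+1}|\le1,\qquad
 |U_k|\le c_y+M+\Gamma_k .
\end{equation}
Second, $Z_{k+1}$ differs from $\tau-\ind_{\{X_{k+1}\le Y_k\}}$ by at most one,
and only if $|X_{k+1}-Y_k|\le a\gamma_k$. Hence
\begin{equation}\label{eq:drift}
 |\EE_kZ_{k+1}+h(U_k)|\le2ac_f\gamma_k .
\end{equation}
Third, $h$ is nondecreasing, $h(0)=0$, and $h'(x)\ge c_L/2$ for
$|x|\le c_L/(2c_f)$. It follows that
\[
 (c_L/2)\min\{|x|,c_L/(2c_f)\}\le|h(x)|\le\min\{c_f|x|,1\}.
\]
Thus $|h(x)|$, like $|\tanh x|$, is comparable to $\min\{|x|,1\}$, and there are
constants $\kappa,K$ with
\begin{equation}\label{eq:tanh}
 0<\kappa\le h(x)/\tanh x\le K\qquad\text{for all }x\ne0 .
\end{equation}

We also need the following inequality of \citet{rio2009}. Its short proof is
included for completeness.

\begin{lemma}\label{lem:rio}
Let $q\ge2$, and let $V,\xi$ be bounded random variables with
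$\EE(\xi\mid V)=0$. Then $\|V+\xi\|_q^2\le\|V\|_q^2+(q-1)\|\xi\|_q^2$.
\end{lemma}

\begin{proof}
We may assume $\|V\|_q>0$. The function $\phi(t)=\EE|V+t\xi|^q$ is convex with
$\phi'(0)=0$, so it is positive. H\"older's inequality gives
$\phi''\le q(q-1)\phi^{1-2/q}\|\xi\|_q^2$. Since $2/q\le1$, we get
$(\phi^{2/q})''\le(2/q)\phi^{2/q-1}\phi''\le2(q-1)\|\xi\|_q^2$. Now apply
Taylor's formula to $\phi^{2/q}$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
The first inequality in \eqref{eq:moment} is $|x|\le|\sinh x|$. For the second,
put $w_j=\sinh U_j$ and $v_j=\|w_j\|_q$. The addition formula for $\sinh$,
together with $|\gamma_jZ_{j+1}|\le\gamma_j\le c_\gamma$ and
$\cosh U_j\le1+|w_j|$, gives
\[
 w_{j+1}=w_j+\gamma_jZ_{j+1}\cosh U_j+O(\gamma_j^2)(1+|w_j|).
\]
By \eqref{eq:tanh}, $h(U_j)\cosh U_j=\theta_jw_j$ for some
$\theta_j\in[\kappa,K]$. This is where the identity \eqref{eq:idea} enters.
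Using \eqref{eq:drift}, we obtain
\begin{align*}
 \EE_jw_{j+1}&=(1-\theta_j\gamma_j)w_j+O(\gamma_j^2)(1+|w_j|),\\
 w_{j+1}-\EE_jw_{j+1}&=O(\gamma_j)(1+|w_j|).
\end{align*}
If $K\gamma_j\le1$, then Lemma~\ref{lem:rio}, applied to these two variables,
yields
\begin{align*}
 v_{j+1}^2
 &\le\big\{(1-\kappa\gamma_j)v_j+C\gamma_j^2(1+v_j)\big\}^2
     +Cq\gamma_j^2(1+v_j)^2\\
 &\le(1-2\kappa\gamma_j)v_j^2+C_1q\gamma_j^2(1+v_j^2).
\end{align*}
Consequently, with $c_1=\min\{1/K,\kappa/C_1\}$,
\begin{equation}\label{eq:recursion}
 v_{j+1}^2\le(1-\kappa\gamma_j)v_j^2+C_1q\gamma_j^2
 \qquad\text{whenever }q\gamma_j\le c_1 .
\end{equation}

We run \eqref{eq:recursion} from time $l=\lceil\varepsilon k\rceil$ to time $k$.
Here $\varepsilon\in(0,1)$ is the constant defined by
$(2+\kappa)\varepsilon^{1-\beta}/(1-\beta)=\kappa/4$, and we take
$A=\max\{1,c_\gamma\varepsilon^{-\beta}/c_1\}$. If $2\le q\le k^\beta/A$, then
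$k\ge2$ and $q\gamma_j\le q\gamma_l\le c_1$ for all $j\ge l$. Put
$b=C_1q\gamma_l/\kappa\le Cqk^{-\beta}$. For $j\ge l$, \eqref{eq:recursion}
gives
\[
 v_{j+1}^2-b\le(1-\kappa\gamma_j)(v_j^2-b),
 \qquad 0\le1-\kappa\gamma_j\le e^{-\kappa\gamma_j}.
\]
Since $v_l^2\le Ce^{2\Gamma_l}$ by \eqref{eq:U}, we conclude that
\[
 v_k^2\le b+C\exp\{(2+\kappa)\Gamma_l-\kappa\Gamma_k\}
 \le b+C\exp(-\kappa c_\gamma k^{1-\beta}/4)\le Cqk^{-\beta}.
\]
The middle step uses $\Gamma_l\le c_\gamma(\varepsilon k)^{1-\beta}/(1-\beta)$
and $\Gamma_k\ge c_\gamma k^{1-\beta}/2$, both from \eqref{eq:Gamma}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tail}}

\begin{proof}
Let $c_2=\min\{1/A,(3eC_0)^{-2}\}$ and $q=c_2k^\beta\min\{1,x^2\}$. Concavity of
$1-e^{-2x}$ shows that $\sinh x\ge e^x\min\{1,x\}/3$. If $q\ge2$, Markov's
inequality and \eqref{eq:moment} give
\[
 \PP(|U_k|>x)\le\Big\{\frac{C_0(qk^{-\beta})^{1/2}}{\sinh x}\Big\}^q
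 \le e^{-q(1+x)}\le\exp\big(-c_2k^\beta\min\{x,x^2\}\big).
\]
If $q<2$ and $x\le1$, then $k^\beta x^2\le C$. If $q<2$ and $x>1$, then
$k\le C$, and by \eqref{eq:U} the probability vanishes unless $x\le C$. In both
cases the claim holds after enlarging the constant.
\end{proof}

\section{Proofs for Results in Section~\ref{sec:bahadur}}

\subsection{Proof of Theorem~\ref{thm:bahadur}}

\begin{proof}
Keep the notation of Appendix~\ref{app:moment}, and put $d=f(Q)$ and
$R=qn^{1-\beta}+q^{1/2}n^{\beta/2}$. We must show that
$|\sum_{k=1}^n(dU_k-\psi_{k+1})|\le CR$ with probability at least $1-3e^{-q}$.

Let $m=\lceil(2Aq)^{1/\beta}\rceil$. Then $m^\beta\le Cq$, and $m^2\le Cn$
because $q\le n^{\beta/2}$. By \eqref{eq:U}, the terms with $k<m$ contribute at
most $Cm^{2-\beta}=Cm^\beta(m^2)^{1-\beta}\le CR$. We may therefore assume
$m\le n$. For the other terms, Theorem~\ref{thm:moment} gives
\begin{equation}\label{eq:U2q}
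 \|U_k\|_{2q}\le C(qk^{-\beta})^{1/2},\qquad k\ge m .
\end{equation}
With $D_{k+1}=Z_{k+1}-\psi_{k+1}$, write
\[
 \sum_{k=m}^n(dU_k-\psi_{k+1})
 =\sum_{k=m}^n(dU_k+D_{k+1})-\sum_{k=m}^nZ_{k+1}=\II_1-\II_2 .
\]

Consider $\II_1$. We have $\EE_k\psi_{k+1}=0$, and $|h(x)-dx|\le c_fx^2$ by
Taylor's formula. Also $|D_{k+1}|\le1$, and $D_{k+1}=0$ unless
$|X_{k+1}-Q|\le|U_k|+a\gamma_k$. Together with \eqref{eq:drift}, these facts
give
\[
 |dU_k+\EE_kD_{k+1}|\le C(U_k^2+\gamma_k),\qquad
 \EE_kD_{k+1}^2\le C(|U_k|+\gamma_k).
\]
Take $\lambda=(q/n)^{1/3}\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$ and
$\lambda|U_k|\le U_k^2+\lambda^2$,
\begin{align*}
 \log\EE_k\exp\{\pm\lambda(dU_k+D_{k+1})\}
 &\le\lambda|dU_k+\EE_kD_{k+1}|+\lambda^2\EE_kD_{k+1}^2\\
 &\le C_2\lambda(U_k^2+\gamma_k+\lambda^2).
\end{align*}
Let $H=\sum_{k=m}^n(U_k^2+\gamma_k+\lambda^2)$. Successive conditioning gives
$\EE\exp\{\lambda(\pm\II_1-C_2H)\}\le1$, and hence
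\begin{equation}\label{eq:I1}
 \PP(|\II_1|>C_2H+q/\lambda)\le2e^{-q}.
\end{equation}
Our choice of $\lambda$ makes
\[
 q/\lambda=n\lambda^2=(qn^{1-\beta})^{1/3}(q^{1/2}n^{\beta/2})^{2/3}\le R.
\]
By \eqref{eq:U2q} and the triangle inequality,
$\|H\|_q\le Cqn^{1-\beta}+n\lambda^2\le CR$.

For $\II_2$, insert $Z_{k+1}=(U_{k+1}-U_k)/\gamma_k$ and sum by parts:
\[
 \II_2=\frac{U_{n+1}}{\gamma_n}-\frac{U_m}{\gamma_m}
 -\sum_{k=m+1}^n\Big(\frac1{\gamma_k}-\frac1{\gamma_{k-1}}\Big)U_k .
\]
As $0\le\gamma_k^{-1}-\gamma_{k-1}^{-1}\le Ck^{\beta-1}$, \eqref{eq:U2q} gives
$\|\II_2\|_q\le Cq^{1/2}(n^{\beta/2}+\sum_{k\le n}k^{\beta/2-1})\le CR$.

The variable $C_2H+|\II_2|$ thus has $L^q$ norm at most $CR$. By Markov's
inequality, it exceeds $e$ times this bound with probability at most $e^{-q}$.
Combining this with \eqref{eq:I1} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

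The next lemma collects the two results that we quote. Part (i) is
Proposition~2.1 of \citet{cck2017} for bounded summands and centered cubes. Part
(ii) is the inequality of \citet{nazarov2003}, in the form of Lemma~A.1 of
\citet{cck2017}, applied to the vector $(\zeta,-\zeta)$. Neither part requires a
nonsingular covariance matrix.

\begin{lemma}\label{lem:cck}
Let $n\ge4$ and $N\ge3$. Let $V_1,\ldots,V_n$ be i.i.d.\ centered vectors in
$\RR^N$ whose coordinates are bounded by one in absolute value and have variance
at least $\sigma^2>0$. Let $\zeta$ be a centered Gaussian vector with the
covariance matrix of $V_1$. There is a constant $C_\sigma$, depending only on
$\sigma$, such that for all $u\in\RR$ and $\Delta>0$,
\begin{align*}
 \textup{(i)}\quad&
 \Big|\PP\Big(\max_j\Big|n^{-1/2}\sum_{k=1}^nV_{k,j}\Big|\le u\Big)
 -\PP\Big(\max_j|\zeta_j|\le u\Big)\Big|
 \le C_\sigma n^{-1/6}\log^{7/6}(Nn),\\
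 \textup{(ii)}\quad&
 \PP\Big(u-\Delta<\max_j|\zeta_j|\le u+\Delta\Big)
 \le C_\sigma\Delta\log^{1/2}N .
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\rho_n\le1/3$, since otherwise \eqref{eq:main} holds with $C=3$.
Then $q=3L_n$ satisfies $2\le q\le n^{(1-\beta)/2}\le n^{\beta/2}$, and in
particular $n\ge4$. Let $t_j=\tau_0+j(\tau_1-\tau_0)/n^2$ for $0\le j\le n^2$.
There are $N=p(n^2+1)$ pairs $(i,j)$, and $Ne^{-q}\le2/n$. Put
\[
 S=\max_{i,j}n^{1/2}|\bar\psi_{i,n}(t_j)|,\qquad
 G^\circ=\max_{i,j}|\BB_i(t_j)|,\qquad
 \Delta=C_3\rho_nL_n^{-1/2}.
\]
Note that $\Delta\ge C_3L_n^{1/2}/n$. We claim that, for a large enough constant
$C_3$,
\begin{equation}\label{eq:close}
 \PP(|T-S|>\Delta)\le6/n
 \qquad\text{and}\qquad
 \PP(|G-G^\circ|>\Delta)\le8/n .
\end{equation}

By the inverse function theorem, $Q_i'=1/f_i(Q_i)\le1/c_L$ on $[\tau_0,\tau_1]$.
So $f_i(Q_i(\cdot))$ is bounded by $c_f$ and has Lipschitz constant at most
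$c_f/c_L$. By Lemma~\ref{lem:path}, the supremum norm and the Lipschitz constant
of $\bar Y_{i,n}-Q_i$ on this interval are at most
$C(1+\Gamma_n)\le Cn^{1/2}$. Hence $\ell_{i,n}$ has Lipschitz constant at most
$Cn$, and $T$ is within $C/n$ of $\max_{i,j}|\ell_{i,n}(t_j)|$.
Theorem~\ref{thm:bahadur} and a union bound over the $N$ pairs give the first
part of \eqref{eq:close}.

Each $\BB_i$ has the law of $t\mapsto W(t)-tW(1)$, where $W$ is a Brownian
motion. By the reflection principle and the Gaussian tail bound, for $j<n^2$,
\[
 \PP\Big(\sup_{t_j\le t\le t_{j+1}}|\BB_i(t)-\BB_i(t_j)|
 >(2q)^{1/2}(n^{-1}+n^{-2})\Big)\le4e^{-q}.
\]
A union bound gives the second part of \eqref{eq:close}.

The vectors $V_k=(\psi_{i,k+1}(t_j))_{i,j}$ satisfy the conditions of
Lemma~\ref{lem:cck} with $\sigma^2=\tau_0(1-\tau_1)$ and
$\zeta=(\BB_i(t_j))_{i,j}$. Moreover, $\log(Nn)\le4L_n$. By part (i) and
\eqref{eq:close}, both $\PP(T\le u)$ and $\PP(G\le u)$ lie in the interval
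\[
 \big[\PP(G^\circ\le u-\Delta)-\delta,\ \PP(G^\circ\le u+\Delta)+\delta\big],
 \qquad \delta=CL_n^{7/6}n^{-1/6}.
\]
By part (ii), this interval has length at most $C\Delta L_n^{1/2}+2\delta$.
Finally, $\Delta L_n^{1/2}=C_3\rho_n$ and
\[
 L_n^{7/6}n^{-1/6}
 =\big(L_n^{3/2}n^{1/2-\beta}\big)^{1/3}\big(L_nn^{-(1-\beta)/2}\big)^{2/3}
 \le\rho_n,
\]
which proves \eqref{eq:main}.
\end{proof}

\end{document}
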